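# A Short Proof for Optimal Sequential Paging under an Average Delay Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cellular network can save bandwidth by paging its cells in several rounds, at the price of a longer search for the user. Krishnamachari, Gau, Wicker and Haas showed that the average paging cost can be minimized exactly under an average delay constraint in $O(wn^2A)$ time, for $n$ sorted cells and $w$ rounds, when probabilities and delays lie on a uniform grid of $A$ levels. We give a short, self-contained proof based on the probability that each round takes place. The proof needs no exchange argument, and it needs no round index when the number of rounds is free. Under the same assumptions, its recursion can be evaluated in $O(wnA)$ time, or $O(nA)$ time with a free number of rounds. We also show that the same authors' optimality theorem for cluster paging is false as stated, and prove it under a stronger hypothesis.

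**Keywords:** cellular wireless networks, sequential paging, average delay, dynamic programming

## 1. Introduction

A network that has a call to deliver usually knows only a probability distribution for the user's cell. Paging all cells together is fast but uses much bandwidth, and paging them one at a time is economical but slow. Sequential paging lies between the two: groups of cells are paged in turn until the user answers.

Rose and Yates [11] showed that more probable cells should be paged first, and used dynamic programming to minimize the average cost under a bound on the number of rounds; see also [6]. The running time for that problem was later reduced in [2,3], and the space in [5]. A bound on the *average* delay proved more troublesome. It was treated through a continuous approximation in [11], and regarded as intractable in [1].

The main result of Krishnamachari, Gau, Wicker and Haas [9, theorem 4 and section 3.2] is an exact algorithm for the average delay problem with finite-precision data. Theirs is the only proof of this result that we know. It imports the ordering theorem of [11], extends an optimal substructure argument from the worst case delay problem, and fills a three-dimensional table. The delay it charges to a group depends on the group's position in the schedule and on both of its endpoints.

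We instead charge each round for the users who have not yet been found. The delay charged to a round then depends only on the number of cells already paged. One pair of formulas shows both that the cells should be sorted and that the problem obeys a one-line recursion. The method is still dynamic programming, but the separate ordering and substructure theorems are no longer needed. The whole proof is the three paragraphs at the start of the appendix, and it uses no outside result.

The tools are familiar. Weighting a round by the probability that it occurs is the tail-sum formula for an expectation, used in conference call paging [4] and batch testing [7]. Indexing a table by the remaining budget is the classical method for constrained shortest paths [8]. The scan behind our optional speed-up is the convex hull technique known from lot sizing [12], and speed-ups of this kind were applied to worst case delay in [2,3]. Our contribution is to use the tail sum for the average delay constraint, and to draw the consequences.

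Section 2 fixes the notation. Section 3 presents the main theorem and the faster algorithm. Section 4, which is independent of section 3, corrects the cluster paging theorem of [9]. Section 5 concludes. The proofs are collected in the appendix.

## 2. Definitions and notation

The user is in one of the cells $1,\dots,n$, with probabilities $\pi_1\ge\dots\ge\pi_n\ge0$. As in [9], the cells are given in this order. The *tail probabilities* are

$$T_s=\pi_{s+1}+\dots+\pi_n,\qquad 0\le s\le n.$$

A *scheme* is any partition of the cells into non-empty *paging zones* $Z_1,\dots,Z_w$, paged in that order. Let $p_i$ be the probability of $Z_i$, and let $s_i=|Z_1|+\dots+|Z_i|$, with $s_0=0$. The *average delay* and *average paging cost* are

$$\overline D=\sum_{i=1}^w i\,p_i,\qquad \overline L=\sum_{i=1}^w s_i\,p_i. \tag{1}$$

Running times count arithmetic operations and comparisons. They use the following assumption.

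**Finite precision.** The $\pi_j$ and the delay bound $D^*$ are integer multiples of some $\delta>0$, and $A$ is the number of multiples of $\delta$ in $[0,n]$.

This makes explicit the precision model of [9], whose table is indexed by $D^*$ minus integer multiples of sums of the $\pi_j$. Here, as there, the time bounds are polynomial in $n$ and $A$. They are not polynomial in $\log A$.

**An example illustrating the notation**

1. Let $\pi=(0.4,0.3,0.2,0.1)$, so that $(T_0,\dots,T_4)=(1,0.6,0.3,0.1,0)$.
2. The scheme $\{1\},\{2,3\},\{4\}$ starts its rounds after $0$, $1$ and $3$ cells have been paged.
3. Its average delay is $1(0.4)+2(0.5)+3(0.1)=1.7$, which equals $T_0+T_1+T_3$.
4. Its average cost is $1(0.4)+3(0.5)+4(0.1)=2.3$, which equals $T_0+2T_1+T_3$.

## 3. Optimization under an average delay constraint

We keep the name given to the problem in [9].

**Problem B.** Given $w\le n$ and $D^*>0$, minimize $\overline L$ over all schemes with $w$ zones, subject to $\overline D\le D^*$.

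Since $\overline D\le n$ for every scheme, we may assume that $D^*\le n$. A minimum over the empty set is $\infty$.

### 3.1. The recursion

Let $F_0(s,d)=0$ if $s=n$ and $d\ge0$, and let $F_0(s,d)=\infty$ otherwise. For $k\ge1$, let

$$F_k(s,d)=\min_{s<t\le n}\big[(t-s)T_s+F_{k-1}(t,\,d-T_s)\big]. \tag{2}$$

Here $s$ cells have been paged, $k$ rounds remain, and $d$ is the unspent delay budget.

**Theorem 1** (Main theorem). For arbitrary real probabilities, the optimal value of problem B is $F_w(0,D^*)$. Under finite precision, an optimal scheme can be found, or infeasibility detected, in $O(wn^2A)$ time and $O(wnA)$ space. If the number of zones is free, the bounds are $O(n^2A)$ time and $O(nA)$ space.

*Proof.* See appendix. □

The same table gives the optimum over schemes with *at most* $w$ zones, namely $\min_{k\le w}F_k(0,D^*)$. For a free number of zones, the algorithm of [9] must be run with $w=n$ and takes $O(n^3A)$ time.

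We do not use the recursion in theorem 4 of [9], but it follows from the same proof. Let $h^\dagger[k,e,\alpha]$ be the least value of $\sum_i s_ip_i$ over partitions of the cells $1,\dots,e$ into $k$ zones with $\sum_i ip_i\le\alpha$.

**Corollary 1.1.** For real $\alpha$ and $1\le k<e\le n$,

$$h^\dagger[k+1,e,\alpha]=\min_{k\le j<e}\Big(h^\dagger\big[k,j,\alpha-(k+1)(T_j-T_e)\big]+e(T_j-T_e)\Big).$$

If "$k$ zones" is read as "at most $k$ zones", the same holds with the range $k\le j\le e$ printed in [9].

*Proof.* See appendix. □

### 3.2. A faster algorithm

In (2), the new budget $d-T_s$ does not depend on the decision $t$. Each minimization therefore reads a single column of the table, and all minimizations that read the same column can be done together.

**Theorem 2.** Under finite precision, problem B can be solved in $O(wnA)$ time and space. If the number of zones is free, it can be solved in $O(nA)$ time and space.

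*Proof.* See appendix. □

## 4. Optimality of cluster paging

Suppose that the cells form $w\ge2$ non-empty groups, and that group $i$ consists of $k_i$ equally likely cells. In this section $p_i$ denotes the probability of group $i$. *Cluster paging* [10] pages group $i$ in round $i$.

Theorem 8 of [9] asserts that cluster paging minimizes $\overline L$ among schemes with $w$ zones whenever

$$k_1<\dots<k_w\qquad\text{and}\qquad p_1>\dots>p_w. \tag{3}$$

This is false, even for the hexagonal rings with geometric probabilities to which it is applied there.

**Theorem 3.** Condition (3) holds, but cluster paging does not minimize $\overline L$ among schemes with $w$ zones, in each of these cases:

(i) $w=3$, $(k_i)=(1,2,16)$ and $(p_i)=(0.4,0.35,0.25)$.

(ii) $k_1=1$, $k_i=6(i-1)$ for $i\ge2$, and $p_i$ is proportional to $r^i$, where $0<r<1$, $w\ge4$ and $4(w-1)r^{w-3}<1$.

*Proof.* See appendix. □

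Case (ii) includes $r=1/2$ with $w=8$, and every fixed $r<1$ once $w$ is large enough. The credit and debit argument in [9] overlooks that a cell moved across one zone boundary can lose the credit it gained when another boundary was moved.

Condition (3) is equivalent to requiring $p_lk_l<p_ik_j$ for all $i<j$ and $l\in\{i,j\}$. Requiring this for every $l$ repairs the theorem. For $w=2$ the two conditions coincide.

**Theorem 4.** If $p_lk_l<p_ik_j$ for all $l$ and all $i<j$, then cluster paging is the unique minimizer of $\overline L$ among schemes with $w$ zones.

*Proof.* See appendix. □

## 5. Conclusion

Charging each round by the probability that it takes place gives a short, self-contained proof of the main result of [9]. Under the same finite precision model, it also lowers the running time by a factor of $n$, or by a factor of $n^2$ when the number of rounds is free.

For cluster paging, increasing ring sizes and decreasing ring probabilities do not guarantee optimality. We gave a stronger condition that does, and we do not claim that it is necessary.

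## Appendix. Proofs

**Theorem 1.** *The optimal value of problem B is $F_w(0,D^*)$. Under finite precision the problem is solvable in $O(wn^2A)$ time and $O(wnA)$ space, and the factor $w$ disappears if the number of zones is free.*

*Proof.* In any scheme, round $i+1$ takes place with probability $q_i=p_{i+1}+\dots+p_w$. It adds $1$ to the delay and $s_{i+1}-s_i$ to the cost, so

$$\overline D=\sum_{i=0}^{w-1}q_i,\qquad \overline L=\sum_{i=0}^{w-1}(s_{i+1}-s_i)\,q_i. \tag{A.1}$$

Since $q_i$ is the total probability of $n-s_i$ cells, $q_i\ge T_{s_i}$. Equality holds for all $i$ at once when $Z_i=\{s_{i-1}+1,\dots,s_i\}$. Problem B is therefore to choose $0=s_0<s_1<\dots<s_w=n$ so as to

$$\text{minimize }\ \sum_{i=0}^{w-1}(s_{i+1}-s_i)T_{s_i}\quad\text{subject to}\quad\sum_{i=0}^{w-1}T_{s_i}\le D^*. \tag{A.2}$$

Consider (A.2) with $k$ steps, starting point $s_0=s$ and budget $d$. For $k=0$ its value is $F_0(s,d)$. For $k\ge1$, the choice $s_1=t$ costs $(t-s)T_s$ and leaves the same problem with $k-1$ steps, starting point $t$ and budget $d-T_s$. By (2) and induction, its value is $F_k(s,d)$.

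Under finite precision, every budget that arises is either negative, with value $\infty$, or one of the $A$ levels. So there are $O(wnA)$ entries, each computed in $O(n)$ time, and the minimizing values of $t$ trace out an optimal scheme. If the number of zones is free, erase the subscripts in (2), put $F(n,d)=F_0(n,d)$, and use downward induction on $s$. There are then $O(nA)$ entries. □

**Corollary 1.1.** *For real $\alpha$ and $1\le k<e\le n$, the function $h^\dagger$ satisfies the recursion stated in section 3.1.*

*Proof.* The identities (A.1) do not require the probabilities to sum to $1$. The first paragraph above therefore applies to any initial segment of the cells, and we may take the zones to be consecutive intervals. Deleting a last zone $Z_{k+1}=\{j+1,\dots,e\}$ lowers the cost by $e(T_j-T_e)$ and the delay by $(k+1)(T_j-T_e)$. Minimizing over $j$ gives the formula.

Under the reading "at most", the term $j=e$ covers the partitions with at most $k$ zones. Every other finite term is still the cost of a feasible partition, because paging the last zone in an earlier round cannot raise the delay. □

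**Theorem 2.** *Under finite precision, problem B is solvable in $O(wnA)$ time and space, or $O(nA)$ if the number of zones is free.*

*Proof.* Fix $k\ge1$ and a level $c$, and write $g(t)=F_{k-1}(t,c)$. By (2),

$$F_k(s,c+T_s)=-sT_s+\min_{t>s}\big[g(t)+tT_s\big]. \tag{A.3}$$

Every entry $F_k(s,d)$ with $s<n$ and $d\ge T_s$ arises in this way, and the other entries are $\infty$. It suffices to compute the $n$ minima in (A.3) in $O(n)$ total time.

Take $s=n-1,\dots,0$ in turn, so that $T_s$ never decreases. Maintain a list of points $(t,g(t))$, in increasing order of $t$, that forms a convex chain. For each $s$, do the following.

1. If $g(s+1)<\infty$, insert $(s+1,g(s+1))$ at the front. While there are at least three points and the second lies on or above the segment joining the first and third, delete the second.
2. While there are at least two points and $g(t)+tT_s$ is no smaller at the last point than at its predecessor, delete the last.

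A point deleted in step 1 is, for every value of $T_s$, no better than one of its two neighbors. A point deleted in step 2 remains no better than its predecessor as $T_s$ grows, since the predecessor has smaller $t$. Hence the list contains a minimizer unless it is empty, in which case the minimum is $\infty$.

Along the list, $g(t)+tT_s$ is convex in $t$. After step 2 it decreases on the last segment, if there is one, so the last point is a minimizer. Each point is inserted and deleted at most once, which gives $O(n)$ time.

If the number of zones is free, use $g(t)=F(t,c)$ and process the levels $c$ in increasing order. The column $g$ is known when it is needed: $F(t,c)$ is $0$ if $T_t=0$, is $\infty$ if $T_t>c$, and otherwise was computed at the lower level $c-T_t$. □

**Theorem 3.** *In cases (i) and (ii) of section 4, condition (3) holds but cluster paging is not optimal among schemes with $w$ zones.*

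*Proof.* Condition (3) is immediate in both cases.

(i) Cluster paging costs $1(0.4)+3(0.35)+19(0.25)=6.2$. Paging the first two groups together, and then the third group in two halves, costs $3(0.75)+11(0.125)+19(0.125)=6$.

(ii) Merge the last two rings, and split the six cells of group 2 into two zones of three. There are still $w$ zones, and the two changes involve different groups because $w\ge4$. The merge raises the cost by $p_{w-1}k_w$, and the split lowers it by $3p_2/2$. The net change is

$$6(w-1)p_{w-1}-\tfrac32p_2=\tfrac32p_2\big(4(w-1)r^{w-3}-1\big)<0.\qquad\square$$

**Theorem 4.** *If $p_lk_l<p_ik_j$ for all $l$ and all $i<j$, then cluster paging is the unique minimizer of $\overline L$ among schemes with $w$ zones.*

*Proof.* The hypothesis implies (3), so the cell probabilities $p_i/k_i$ strictly decrease with $i$. Let $z(a)$ be the round in which cell $a$ is paged. Then $\overline L$ is the sum of $\pi_a$ over the ordered pairs $(a,b)$ with $z(b)\le z(a)$. Adding the same sum with $a$ and $b$ interchanged gives

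$$2\overline L\ \ge\ \sum_{a,b}\min(\pi_a,\pi_b)+Q,\qquad Q=\sum_{a,b:\ z(a)=z(b)}\max(\pi_a,\pi_b). \tag{A.4}$$

Equality holds exactly when no cell is paged in a later round than a less probable cell. The first sum does not depend on the scheme.

Let $x_{mi}$ be the fraction of group $i$ placed in zone $m$. Put $X_m=\sum_i x_{mi}$ and $\theta=\min_{i<j}p_ik_j$. Then

$$
\begin{aligned}
Q&=\sum_m\Big(\sum_i p_ik_i\,x_{mi}^2+2\sum_{i<j}p_ik_j\,x_{mi}x_{mj}\Big)\\
&\ge\theta\sum_m X_m^2-\sum_i(\theta-p_ik_i)\sum_m x_{mi}^2\\
&\ge\theta w-\sum_i(\theta-p_ik_i)\ =\ \sum_i p_ik_i .
\end{aligned}
\tag{A.5}
$$

The last inequality uses $\theta>p_ik_i$ and $\sum_m x_{mi}^2\le\sum_m x_{mi}=1$. It also uses $\sum_m X_m^2\ge w$, which follows from $\sum_m X_m=w$ by the Cauchy–Schwarz inequality.

Cluster paging attains equality in (A.4) and (A.5), so it is optimal. Conversely, equality in (A.5) forces $\sum_m x_{mi}^2=1$ for each $i$, so no group is split. The $w$ zones are then the $w$ groups, and equality in (A.4) fixes their order. □
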